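\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\grpK}{\mathbf{K}}
\newcommand{\gothk}{\mathfrak{k}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\tD}{\mathrm{D}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

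\title{Exact Output Linearisation for Equivariant Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Equivariant Filter (EqF) of van Goor, Hamel and Mahony linearises an equivariant output with a third-order error and converges locally.
This paper studies when that error can be removed.
For a single output and any Lie group, a cubic change of chart removes it near the origin.
When one chart must serve a moving reference, we show that third order is in general optimal.
The main result concerns invariant systems on homogeneous spaces of compact connected groups, group affine systems on such groups, and certain extensions of these by translations.
We construct finitely many global error coordinates, generally more than the state dimension, in which the dynamics and the output are exactly linear and no observability is lost.
That is, for bounded signals and states, the linear model is uniformly observable if and only if the output uniformly distinguishes all pairs of trajectories of the nonlinear system.
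In that case a Kalman--Bucy filter converges exponentially from every initial error.
An example on $\SL(3)$ shows that some restriction on the group is needed for such coordinates to exist.
\end{abstract}

\section{Introduction}

Symmetry has shaped nonlinear observer design since the attitude observers of Mahony \textit{et al.}~\cite{mahony} and the symmetry-preserving observers of Bonnabel \textit{et al.}~\cite{bonnabel}.
In filters of Kalman type, it serves to reduce linearisation error.
Barrau and Bonnabel \cite{barrau} proved that the uncorrected error dynamics of a group affine system are exactly linear in logarithmic coordinates.
Van Goor, Hamel and Mahony \cite{eqf} introduced the Equivariant Filter (EqF) on homogeneous spaces and treated the output.
By letting the output matrix depend on the measurement, they lowered the error of an equivariant output from $O(|\varepsilon|^2)$ to $O(|\varepsilon|^3)$.
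Recent designs continue to use this cubic approximation \cite{lunawat,serrano}, or reduce the effect of linearisation by iterating the update \cite{itereqf}.

Exact measurement equations are known for particular groups.
Rotations and poses admit them in Cayley parameters \cite{mortari,barfoot}, in quaternions \cite{choukroun} and in dual quaternions \cite{srivatsan}.
More generally, one can embed the state space in a vector space on which the system is linear.
However, van Goor and Mahony \cite[Remark 3.1]{globalme} point out that an observable system may become unobservable when it is embedded.
Liu and Shen \cite{liushen} obtain global exponential convergence from such an embedding for a class of systems on matrix groups, not necessarily compact.
They assume constant references and an extrinsic rank condition, which is in general stronger than observability of the original system.
For attitude estimation they close this gap with the cross product of two simultaneous measurements.

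In this paper, we replace the cubic remainder of \cite{eqf} by zero.
Under the hypotheses of \cite{eqf}, this can be done locally by an elementary change of chart (Lemma \ref{lem:local}).
The new chart depends on the sensor, and it need not keep the error dynamics linear.
The main result has neither defect.
It applies to the \emph{rigid systems} of \S\ref{sec:rigid}.
These include invariant systems on homogeneous spaces of compact connected groups and group affine systems on such groups, with arbitrary equivariant outputs, as well as extensions by translations.
Our error coordinates are products of minors of the error matrix.
They make the dynamics and the output linear on the whole state space (Lemma \ref{lem:exact}).
We prove that a product length depending only on the embedded state space suffices to preserve observability, whatever the references (Theorem \ref{thm:static}).
For bounded signals and states, uniform observability is also preserved (Theorem \ref{thm:uniform}), and it implies global exponential convergence of a linear filter (Theorem \ref{thm:filter}).
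To our knowledge, the observability gap had not been closed for general compact groups.
The cost is a Riccati equation whose dimension exceeds that of the state, possibly by a large amount.

The construction draws on several classical ideas.
The linear evolution of minors is the theory of compound matrices \cite{muldowney}.
Multiplying equations by monomials and then solving linearly is Macaulay's method, whose usual obstacles are complex solutions and solutions at infinity \cite{lazard}.
The central step here is to show that rigid systems have neither when minors are used as coordinates.
That step borrows the norm minimisation of Kempf and Ness \cite{kempfness}, and the degree bound adapts a projection argument of Mumford \cite{mumfordquad}.

In \S\ref{sec:example}, we introduce an attitude and phase estimation problem.
Notation and an algebraic proposition are given in \S\ref{sec:prelim}, and the systems are defined in \S\ref{sec:problem}.
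The linearisations and their observability are treated in \S\ref{sec:error}, and the filter in \S\ref{sec:filter}.
In \S\ref{sec:revisited}, we return to the example and show that no chart improves the cubic order for all references, while the shortest products of minors already preserve observability.
Conclusions follow in \S\ref{sec:conclusion}.
Appendix \ref{app:degree} shows that the degree bound is sharp up to a constant factor, and Appendix \ref{app:sl3} gives the obstruction on $\SL(3)$.

\section{Motivating Example: Attitude and Phase Estimation}
\label{sec:example}

A robot with attitude $Q\in\SO(3)$ carries a gyroscope and a three-axis coil.
The coil senses an oscillating field with known complex amplitude $d_t\in\CC^3$, and its signal is demodulated against an oscillator with unknown phase $\theta$.
The state $\xi=\exp(\ii\theta)Q^\top$ lies in the compact four-dimensional group
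\[
\grpK_0=\{zR \mid z\in\CC,\ |z|=1,\ R\in\SO(3)\}.
\]
With known angular velocity $\Omega$ and frequency offset $\omega$, the system is
\begin{equation}\label{eq:example}
\dot\xi=(\ii\omega I_3-\Omega^\times)\xi,\qquad y=\xi d_t,
\end{equation}
where $\Omega^\times v=\Omega\times v$.
The output is equivariant, so \cite{eqf} linearises it with a cubic error.

The equations \eqref{eq:example} are also linear in the entries of $\xi$, which suggests a Kalman filter on $\CC^{3\times3}$.
Suppose, however, that $d_t$ alternates between $\mathbf e_1+\ii\mathbf e_2$ and $\mathbf e_3$.
These two references determine the state in $\grpK_0$ (see \S\ref{sec:revisited}).
The linear system on $\CC^{3\times3}$ is nevertheless unobservable, since it receives no information about $\xi(\mathbf e_1-\ii\mathbf e_2)$.
The first design keeps observability and loses exactness, and the second does the opposite.

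\section{Preliminaries}
\label{sec:prelim}

The Euclidean and Frobenius norms are written $|\cdot|$, and the conjugate transpose is written $(\cdot)^*$.
Exterior and tensor powers carry their standard inner products.

A bounded, piecewise continuous pair $(A_t,C_t)$ with transition matrix $\Phi$ is \emph{uniformly observable} with window $\tau>0$ if, for some $\mu>0$,
\[
\int_t^{t+\tau}|C_s\Phi(s,t)v|^2\,\td s\ge\mu|v|^2\qquad\text{for all } v \text{ and all } t\ge0 .
\]
Let $M_t$ and $N_t$ be piecewise continuous, bounded and uniformly positive definite.
For a uniformly observable pair, the solution of
\begin{equation}\label{eq:riccati}
\dot\Sigma=A_t\Sigma+\Sigma A_t^\top+M_t-\Sigma C_t^\top N_t^{-1}C_t\Sigma,\qquad \Sigma(0)=\Sigma_0\succ0,
\end{equation}
exists for all time and satisfies $\sigma_1I\preceq\Sigma\preceq\sigma_2I$.
The constants $\sigma_1,\sigma_2>0$ depend only on $\Sigma_0$, $\tau$, $\mu$ and the bounds on the coefficients \cite{bucy,delyon}.

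We use two standard facts from algebraic geometry \cite{onishchik,mumfordbook}.
\begin{enumerate}
\item[(F1)] Let $\grpK\subset\SO(n)$ be a compact connected group with Lie algebra $\gothk$.
Its Zariski closure in $\CC^{n\times n}$ is the connected algebraic group $\grpK^\CC=\grpK\exp(\ii\gothk)$, with Lie algebra $\gothk+\ii\gothk$.
An orbit of $\grpK^\CC$ is smooth, irreducible and locally closed.
The Zariski and Euclidean closures of a locally closed subvariety coincide.
\item[(F2)] Let $Y$ be an irreducible complex projective variety of dimension $m$ and degree $\delta$.
If $m+1$ linear forms have no common zero on $Y$, they define a branched covering $\varpi$ with $\delta$ sheets from the affine cone of $Y$ onto $\CC^{m+1}$.
For a linear form $a$, the product
\[
P_a(T;c)=\prod_{v\in\varpi^{-1}(c)}(T-a(v)),
\]
taken with multiplicities, is a homogeneous polynomial of degree $\delta$ in $(T,c)$.
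A point at which $\varpi$ is locally biholomorphic has multiplicity one.
\end{enumerate}

\begin{proposition}\label{prop:division}
Let $Y$ be an irreducible complex projective variety of dimension $m\ge1$ and degree $\delta$.
Let $\calL$ be a vector space of linear forms whose only common zero on $Y$ is a smooth point $p$, and whose differentials span the cotangent space of $Y$ at $p$.
Then every form of degree $q\ge\delta$ that vanishes at $p$ lies in the ideal $\calJ$ generated by $\calL$ and the ideal of $Y$.
\end{proposition}

\begin{proof}
A generic member of $\calL$ does not vanish identically on any given subvariety of $Y$ of positive dimension.
We may therefore choose $\ell_1,\dots,\ell_m\in\calL$ successively so that their common zero set $Z\subset Y$ is finite and their differentials at $p$ are independent.
Choose also $\ell_0\in\calL$ that is nonzero at every point of $Z\setminus\{p\}$.

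Let $x$ be a linear form with no zero on $Z$, and apply (F2) to $\varpi=(x,\ell_1,\dots,\ell_m)$.
List the fibre over $(1,0,\dots,0)$ with multiplicities as $v_1,\dots,v_\delta$, where $v_1$ represents $p$.
The point $v_1$ occurs only once, so $\ell_0(v_i)\ne0$ for $i\ge2$.
For every linear form $a$, the form $P_a(a;x,\ell_1,\dots,\ell_m)$ vanishes on $Y$.
Reducing it modulo $\ell_1,\dots,\ell_m$ gives
\[
\prod_{i=1}^{\delta}(a-a(v_i)x)\in\calJ .
\]
Take $a=\ell_0+su$, where $s\in\CC$ and $u$ is a linear form vanishing at $p$.
Since $\ell_0\in\calJ$ and $a(v_1)=0$,
\[
su\prod_{i=2}^{\delta}\bigl(su-\ell_0(v_i)x-su(v_i)x\bigr)\in\calJ\qquad\text{for all } s.
\]
The coefficient of $s$ is a nonzero multiple of $ux^{\delta-1}$, so $ux^{\delta-1}\in\calJ$.
This holds for a dense set of $x$, and hence for all $x$.
Powers of linear forms span the forms of degree $\delta-1$, so $uf\in\calJ$ for every form $f$ of degree at least $\delta-1$.
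Every form of degree $q\ge\delta$ vanishing at $p$ is a sum of such products.
\end{proof}

\section{Problem Description}
\label{sec:problem}

\subsection{Equivariant Outputs}

Let $\phi$ be a smooth transitive right action of a Lie group $\grpG$ on a manifold $\calM$ of dimension $m\ge1$.
A smooth output $h:\calM\to\calN\subset\R^n$ is \emph{equivariant} if $h(\phi(X,\xi))=\rho(X,h(\xi))$ for a smooth right action $\rho$ on $\calN$.
Fix an origin $\xi^\circ\in\calM$.
For a true state $\xi$ with output $y=h(\xi)$ and an observer state $\hat X\in\grpG$, define
\[
\hat\xi=\phi(\hat X,\xi^\circ),\qquad e=\phi(\hat X^{-1},\xi),\qquad \hat y=h(\hat\xi),\qquad \tilde y=y-\hat y .
\]
Normal coordinates $\varepsilon=\vartheta(e)$ are defined by $e=\phi(\exp(\varepsilon^\wedge),\xi^\circ)$, where $\varepsilon^\wedge$ ranges over a complement of the stabiliser algebra of $\xi^\circ$.
The result that we improve is \cite[Lemma 5.3]{eqf}, which states that
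\begin{equation}\label{eq:source}
\begin{aligned}
\tilde y&=C^\star(\hat X,y)\varepsilon+O(|\varepsilon|^3),\\
C^\star(\hat X,y)\varepsilon&=\tfrac12\bigl(\tD_E|_\id\rho(E,y)+\tD_E|_\id\rho(E,\hat y)\bigr)\mathrm{Ad}_{\hat X^{-1}}\varepsilon^\wedge .
\end{aligned}
\end{equation}

\subsection{Rigid Systems}
\label{sec:rigid}

Let $\grpK\subset\SO(n)$ be a compact connected group, let $R^\circ\in\R^{n\times j}$, let $k\ge0$, and put $l=j+k$.
The state space is
\[
\calM=\{(R\ \ x)\mid R\in\grpK R^\circ,\ x\in\R^{n\times k}\}\subset\R^{n\times l}.
\]
The group $\grpG=\grpK\ltimes\R^{n\times k}$, with product $(O,b)(O',b')=(OO',b+Ob')$, acts transitively by
\[
\phi((O,b),\xi)=O^\top\bigl(\xi-(0\ \ b)\bigr).
\]
A \emph{rigid system} is a system
\begin{equation}\label{eq:system}
\dot\xi=U_t\xi+\xi D_t+B_t,\qquad y=\xi d_t,
\end{equation}
with known coefficients, where $U_t\in\gothk$ and the vector field is tangent to $\calM$.
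The known matrix $d_t$ has one column, termed a \emph{reference}, for each sensor.
An unavailable sensor has a zero column.
The output is equivariant, with $\rho((O,b),y)=O^\top(y-(0\ \ b)d_t)$.

The example \eqref{eq:example} is rigid once $\CC^3$ is identified with $\R^6$.
So is bias-free inertial navigation with known landmarks, on taking $\xi=Q^\top(I_3\ \ {-v}\ \ {-p})$ for attitude $Q$, velocity $v$ and position $p$.
For compact groups, the linear form of the output in \eqref{eq:system} is no restriction.

\begin{lemma}\label{lem:compact}
Let $\grpG$ be compact and connected, and let $h_1,\dots,h_r$ be equivariant outputs on a homogeneous space $\calM$ of $\grpG$.
Suppose that the dynamics are invariant, meaning that $\dot\xi=\tD_X|_\id\phi(X,\xi)[u_t]$ for a known $u_t\in\mathfrak g$, or that $\calM=\grpG$ and the dynamics are group affine in the sense of \cite{barrau}.
Then fixed embeddings of $\calM$ and of the sets $h_i(\calM)$ turn the system into a rigid system with $k=0$.
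\end{lemma}

\begin{proof}
Put $h_0(\xi)=\xi$.
Every homogeneous space of a compact Lie group embeds equivariantly in a finite-dimensional orthogonal representation \cite{mostow,palais}.
Taking a direct sum gives $\sigma:\grpG\to\SO(n)$ and embeddings $\iota_i:h_i(\calM)\to\R^n$ with
\[
\iota_i(h_i(\phi(X,\xi^\circ)))=\sigma(X)^\top\iota_i(h_i(\xi^\circ)),\qquad i=0,\dots,r.
\]
Let the columns of $R^\circ$ be a basis of the vectors fixed by the stabiliser of $\xi^\circ$.
Then $\iota_i(h_i(\xi^\circ))=R^\circ d_i$ for some $d_i$.
The equivariant map $\phi(X,\xi^\circ)\mapsto R=\sigma(X)^\top R^\circ$ is well defined, and $\iota_i\circ h_i=Rd_i$.
The case $i=0$ shows that this map is an embedding.

Invariant dynamics become $\dot R=-\tD\sigma[u_t]R$.
A group affine vector field is the sum of an invariant field and the generator of a flow of automorphisms.
Such flows are inner on a compact connected group, so $\dot X=u'_tX+Xu_t$ for some $u_t,u_t'\in\mathfrak g$.
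With $\xi^\circ=\id$ and $R^\circ=I_n$, this becomes $\dot R=-\tD\sigma[u_t]R-R\,\tD\sigma[u'_t]$.
\end{proof}

\subsection{Observability}

A subspace $\calD\subset\R^l$ is \emph{determining} if any two elements of $\calM$ that agree on $\calD$ are equal.
The system \eqref{eq:system} is \emph{uniformly observable} with window $\tau$ if there is $\mu>0$ such that any two trajectories in $\calM$ satisfy
\begin{equation}\label{eq:uo}
\int_t^{t+\tau}|y(s)-y'(s)|^2\,\td s\ge\mu|\xi(t)-\xi'(t)|^2\qquad\text{for all } t\ge0 .
\end{equation}
This is a global condition.
It implies uniform observability of the usual linearisation, and it also excludes distant trajectories with the same output.

Define $\Psi$ by $\partial_s\Psi(s,t)=\Psi(s,t)D_s$ and $\Psi(t,t)=I_l$, and set
\[
\bar d(s,t)=\Psi(s,t)d_s,\qquad P_t=\Bigl(\int_t^{t+\tau}\bar d(s,t)\bar d(s,t)^\top\td s\Bigr)^{1/2}.
\]
The difference $\xi(s)-\xi'(s)$ is an orthogonal matrix times $(\xi(t)-\xi'(t))\Psi(s,t)$.
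Hence \eqref{eq:uo} is equivalent to
\begin{equation}\label{eq:uoP}
|(\xi-\xi')P_t|^2\ge\mu|\xi-\xi'|^2\qquad\text{for all }\xi,\xi'\in\calM \text{ and } t\ge0.
\end{equation}
A linear filter on $\R^{n\times l}$ needs $P_t$ to be invertible in order to be observable.
Condition \eqref{eq:uoP} allows $P_t$ to be singular at all times, with a range that varies.

\section{Equivariant Error System}
\label{sec:error}

\subsection{Linearisation in Local Coordinates}

We begin with an arbitrary Lie group and one fixed output.

\begin{lemma}\label{lem:local}
Let $h$ be an equivariant output and let $\vartheta$ be normal coordinates.
There are a chart $\vartheta'=\vartheta+O(|\vartheta|^3)$ on a neighbourhood $\mathcal U$ of $\xi^\circ$ and a smooth matrix function $C$ such that
\[
\tilde y=C(\hat X,y)\,\vartheta'(e)\qquad\text{for all }\hat X\in\grpG \text{ and } e\in\mathcal U .
\]
\end{lemma}

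\begin{proof}
By equivariance, $h$ has constant rank $r$, and we may assume $r\ge1$.
Choose a linear map $L:\R^n\to\R^r$ that is injective on the image of $\tD h(\xi^\circ)$, and put $\eta=L(h(e)-h(\xi^\circ))$.
The constant rank theorem gives a smooth map $\sigma$ from a ball about $0\in\R^r$ into $\calN$ with $h(e)=\sigma(\eta)$ near $\xi^\circ$.
Let $J=LC^\star(\id,\sigma(\eta))$.
By \eqref{eq:source}, $\eta=J\vartheta+O(|\vartheta|^3)$, so $J$ has rank $r$ near the origin.
Define
\[
\vartheta'=\vartheta+J^\top(JJ^\top)^{-1}(\eta-J\vartheta).
\]
Then $\vartheta'=\vartheta+O(|\vartheta|^3)$ is a chart near $\xi^\circ$, and $\eta=J\vartheta'$.
Since $y=\rho_{\hat X}(\sigma(\eta))$ and $\hat y=\rho_{\hat X}(\sigma(0))$,
\[
\tilde y=\Bigl(\int_0^1\tD(\rho_{\hat X}\circ\sigma)(s\eta)\,\td s\Bigr)J\,\vartheta'(e).
\]
The matrix depends only on $(\hat X,y)$, because $\eta=L(\rho(\hat X^{-1},y)-h(\xi^\circ))$.
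\end{proof}

This change of chart preserves the linear and quadratic terms of the uncorrected error dynamics, but it may introduce cubic terms.
It also depends on $h$, and Proposition \ref{prop:nochart} shows that this dependence cannot be avoided.
We therefore allow more than $m$ coordinates.

\subsection{Global Error Coordinates}

Consider now a rigid system, and let $\hat X(t)=(\hat O,\hat b)$ be a known, continuous and piecewise continuously differentiable curve in $\grpG$.
Writing $\beta=(0\ \ \hat b)$, the error is $e=\hat O\xi+\beta$.
It obeys the rigid system
\begin{equation}\label{eq:errorsystem}
\dot e=U^\circ_te+eD_t+B^\circ_t,\qquad y^\circ:=\rho(\hat X^{-1},y)=ed_t,
\end{equation}
where $U_t^\circ=\dot{\hat O}\hat O^\top+\hat OU_t\hat O^\top$ and $B_t^\circ=\hat OB_t+\dot\beta-U_t^\circ\beta-\beta D_t$.

The graph of a matrix $e$ is an $l$-plane in $\R^l\oplus\R^n$, with Pl\"ucker vector
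\[
\gamma(e)=(\mathbf e_1,e\mathbf e_1)\wedge\dots\wedge(\mathbf e_l,e\mathbf e_l)\in\Lambda^l(\R^{l+n}).
\]
Up to sign, the components of $\gamma(e)$ are the minors of $e$ of all sizes.
They include the empty minor $\gamma_0=1$ and the entries of $e$.
Fix an integer $q\ge1$ and define
\[
w(e)=\gamma(e)^{\otimes q},\qquad W=\mathrm{span}\{w(\xi)-w(\xi')\mid\xi,\xi'\in\calM\},\qquad \varepsilon=w(e)-w(\xi^\circ)\in W .
\]
The entries of $e$ are, up to sign, among the components of $w(e)$, so $|w(e)-w(e')|\ge|e-e'|$.
For $(d,y)\in\R^l\oplus\R^n$, define a linear map by
\[
\calC(d,y)(\omega_1\otimes\dots\otimes\omega_q)=\bigl((d,y)\wedge\omega_1\bigr)\otimes\omega_2\otimes\dots\otimes\omega_q .
\]
When $d$ and $y$ have several columns, the corresponding maps are stacked.
The map $\calC$ is linear in $(d,y)$, and $(d,ed)$ lies in the graph of $e$.
It follows that
\begin{equation}\label{eq:wedge}
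\calC(d,y)w(e)=\calC(0,y-ed)w(e),
\end{equation}
and that this vanishes if and only if $y=ed$.

Finally, let the matrix
\[
Z_t=\begin{pmatrix}-D_t&0\\B^\circ_t&U^\circ_t\end{pmatrix}
\]
act on $(\Lambda^l\R^{l+n})^{\otimes q}$ by the Leibniz rule, and let $\calA_t$ be this action plus $q\tr(D_t)$ times the identity.

\begin{lemma}\label{lem:exact}
The map $\calA_t$ sends the span of $w(\calM)$ into $W$.
Let $A_t=\calA_t|_W$ and $C_t=\calC(d_t,y^\circ)|_W$.
Then, for errors of any size,
\begin{align}
\dot\varepsilon&=A_t\varepsilon+\calA_tw(\xi^\circ),\label{eq:lindyn}\\
r_t&=C_t\varepsilon,\qquad\text{where } r_t:=-\calC(0,\hat O\tilde y)w(\xi^\circ).\label{eq:linout}
\end{align}
The residual $r_t$ is a known injective linear function of $\tilde y$.
If $\hat\xi$ follows the system dynamics without correction, then $\calA_tw(\xi^\circ)=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:errorsystem},
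\begin{equation}\label{eq:graphode}
\frac{\td}{\td t}\begin{pmatrix}I\\e\end{pmatrix}=Z_t\begin{pmatrix}I\\e\end{pmatrix}+\begin{pmatrix}I\\e\end{pmatrix}D_t .
\end{equation}
Taking the exterior product of the columns, and then the tensor power, gives $\frac{\td}{\td t}w(e)=\calA_tw(e)$.
This is the velocity of a curve in $w(\calM)$, so it lies in $W$ for every $e\in\calM$.
The first claim and \eqref{eq:lindyn} follow.
Without correction, $\xi^\circ$ is an equilibrium of \eqref{eq:errorsystem}, which gives the last claim.

Since $y^\circ=ed_t$, equation \eqref{eq:wedge} gives
\[
C_t\varepsilon=-\calC(d_t,y^\circ)w(\xi^\circ)=-\calC(0,(e-\xi^\circ)d_t)w(\xi^\circ),
\]
and $(e-\xi^\circ)d_t=\hat O\tilde y$.
Injectivity holds because a graph contains no nonzero vector of the form $(0,\eta)$.
\end{proof}

\subsection{Observability of the Linear Model}

Call $q$ \emph{admissible} if, for every $\xi\in\calM$ and every determining subspace $\calD$, the only $v\in W$ with $\calC(d,\xi d)v=0$ for all $d\in\calD$ is $v=0$.

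Let $Y$ be the Zariski closure of the image of $\gamma(\calM)$ in complex projective space, and let $\delta$ be its degree.
The integer $\delta$ depends only on $\calM\subset\R^{n\times l}$.
By (F1), $Y$ is irreducible, and it is the Euclidean closure, in the Grassmannian, of the set of graphs of matrices in
\[
\calM^\CC=\grpK^\CC R^\circ\times\CC^{n\times k}.
\]
These graphs form a smooth open subset of $Y$.
At a point of $\calM$, the tangent space of $\calM^\CC$ is the complexification of that of $\calM$, so $Y$ has dimension $m$.
The next lemma shows that measurements which determine the state in $\calM$ also determine it in all of $Y$.

\begin{lemma}\label{lem:intersection}
Let $\xi\in\calM$ and let $\calD$ be determining.
Let $\calL$ be the complex span of the components of the maps $\omega\mapsto(d,\xi d)\wedge\omega$, $d\in\calD$.
Then the graph of $\xi$ is the only common zero of $\calL$ on $Y$, and the differentials of $\calL$ span the cotangent space there.
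\end{lemma}

\begin{proof}
\emph{Step 1: the translations.}
Write $\xi=(R\ \ x)$.
The projection of $\calD$ to the last $k$ coordinates is onto, since otherwise $x$ could be changed without changing $\xi$ on $\calD$.
Choose $(c_i,\mathbf e_i)\in\calD$ for $i=1,\dots,k$, and put
\[
\calD_0=\{c\in\R^j\mid(c,0)\in\calD\},\qquad V=R\calD_0\subset\R^n .
\]
Suppose $O\in\grpK$ fixes $V$ pointwise, and define $x'$ by $x'\mathbf e_i=x\mathbf e_i+(R-OR)c_i$.
Then $(OR\ \ x')$ agrees with $\xi$ on $\calD$, so $OR=R$.
Applying this also to one-parameter subgroups, we obtain, for $O\in\grpK$ and $a\in\gothk$,
\begin{equation}\label{eq:stab}
O|_V=\id\ \Rightarrow\ OR=R,\qquad\qquad aV=0\ \Rightarrow\ aR=0 .
\end{equation}
The second implication extends to $a\in\gothk+\ii\gothk$, since $V$ is real.

\emph{Step 2: the differentials.}
We have $(d,\xi d)\wedge\gamma(\xi')=(0,(\xi-\xi')d)\wedge\gamma(\xi')$.
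Hence a tangent vector $(aR\ \ \dot x)$ of $\calM^\CC$ at $\xi$ is annihilated by the differentials of $\calL$ only if it vanishes on $\calD$.
In that case $aV=0$, so $aR=0$, and then $\dot x=0$.
This proves the second claim.

\emph{Step 3: approximating a common zero.}
A common zero of $\calL$ on $Y$ is a complex $l$-plane $E$ that contains $(d,\xi d)$ for all $d\in\calD$.
It is a limit of graphs $E_\nu$ of matrices $(R_\nu\ \ x_\nu)\in\calM^\CC$, so every vector of $E$ is a limit of vectors of $E_\nu$.
In particular, there are $(c_{i\nu},f_{i\nu})\to(c_i,\mathbf e_i)$ with
\begin{equation}\label{eq:approx1}
R_\nu c_{i\nu}+x_\nu f_{i\nu}\to Rc_i+x\mathbf e_i .
\end{equation}
For $c\in\calD_0$, approximate $(c,0,Rc)\in E$ in the same way.
The middle component of the approximant can be made exactly zero by subtracting a combination of the $k$ approximants above, with coefficients tending to zero.
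Thus there are $c'_\nu\to c$ with $R_\nu c'_\nu\to Rc$.

Choose $g_\nu$ of least Frobenius norm in the nonempty closed set $\{g\in\grpK^\CC\mid gR=R_\nu\}$.
Write $g_\nu=O_\nu\exp(\ii a_\nu)$ with $O_\nu\in\grpK$ and $a_\nu\in\gothk$.
Taking $v_\nu=Rc'_\nu$, we have shown that
\begin{equation}\label{eq:approx2}
\text{for each } v\in V \text{ there are } v_\nu\to v \text{ with } g_\nu v_\nu\to v .
\end{equation}
If $a\in\gothk$ and $aR=0$, then $s\mapsto|g_\nu\exp(\ii sa)|^2$ is minimal at $s=0$.
Therefore
\begin{equation}\label{eq:kn}
\tr\bigl(\exp(2\ii a_\nu)\,\ii a\bigr)=0\qquad\text{whenever } a\in\gothk \text{ and } aR=0 .
\end{equation}

\emph{Step 4: the sequence $a_\nu$ is bounded.}
Suppose not.
The matrix $\ii a_\nu$ is Hermitian; denote its eigenvalues by $\lambda_{\nu r}$ and its orthonormal eigenvectors by $u_{\nu r}$.
Along a subsequence,
\[
|a_\nu|\to\infty,\qquad a_\nu/|a_\nu|\to a\in\gothk,\qquad u_{\nu r}\to u_r,\qquad \lambda_{\nu r}/|a_\nu|\to\lambda_r,
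\]
and $\ii a=\sum_r\lambda_ru_ru_r^*$.
Let $v\in V$.
By \eqref{eq:approx2}, $\exp(\lambda_{\nu r})u_{\nu r}^*v_\nu$ is bounded, so $u_r^*v=0$ whenever $\lambda_r>0$.
Since $v$ is real and $a$ is real and skew-symmetric,
\[
0=v^*(\ii a)v=\sum_{\lambda_r<0}\lambda_r|u_r^*v|^2 .
\]
Hence $av=0$.
By \eqref{eq:stab}, $aR=0$, and \eqref{eq:kn} gives
\[
\sum_r\exp(2\lambda_{\nu r})\,u_{\nu r}^*(\ii a)u_{\nu r}=0\qquad\text{for all }\nu .
\]
Here $u_{\nu r}^*(\ii a)u_{\nu r}\to\lambda_r$.
The largest $\lambda_r$ is positive, because $\ii a$ is nonzero and has trace zero.
The terms for which $\lambda_r$ is largest dominate all the others, so the sum is positive for large $\nu$.
This is a contradiction.

\emph{Step 5: the limit is $\xi$.}
Along a subsequence, $g_\nu\to O\exp(\ii a)$ with $O\in\grpK$ and $a\in\gothk$.
By \eqref{eq:approx2}, this limit fixes every $v\in V$.
Odd powers of $a$ are skew-symmetric and $v$ is real, so
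\[
|v|^2=v^\top\exp(2\ii a)v=v^\top\cosh(2\ii a)v\ge|v|^2+2|av|^2 .
\]
Thus $aV=0$, and $O$ fixes $V$ pointwise.
By \eqref{eq:stab}, $R_\nu\to R$.
Then \eqref{eq:approx1} gives $x_\nu\to x$, and $E$ is the graph of $\xi$.
\end{proof}

\begin{theorem}\label{thm:static}
For the state space of any rigid system, every $q\ge\delta$ is admissible.
\end{theorem}

\begin{proof}
Let $\xi$, $\calD$ and $\calL$ be as in Lemma \ref{lem:intersection}, and let $v\in W$ satisfy $\calC(d,\xi d)v=0$ for all $d\in\calD$.
Write $v=\sum_i\alpha_iw(\xi_i)$ with $\xi_i\in\calM$ and $\sum_i\alpha_i=0$.
For a form $f$ of degree $q$, put
\[
\langle v,f\rangle=\sum_i\alpha_if(\gamma(\xi_i)).
\]
The components of $v$ are the values of this functional on monomials.
The functional vanishes on $\gamma_0^q$ and on forms in the ideal of $Y$.
By the hypothesis on $v$, it also vanishes on the product of any member of $\calL$ with any form of degree $q-1$.

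For any form $f$ of degree $q$, the form $f-f(\gamma(\xi))\gamma_0^q$ vanishes at $\gamma(\xi)$.
By Lemma \ref{lem:intersection} and Proposition \ref{prop:division}, it lies in $\calJ$.
Hence $\langle v,f\rangle=0$ for all $f$, and $v=0$.
\end{proof}

The passage to uniform observability requires bounded signals.

\begin{assumption}\label{ass:bounded}
The signals $U_t,D_t,B_t,d_t$ are bounded and piecewise continuous.
The true trajectory $\xi(t)$, the curve $\hat X(t)$ and its velocity are bounded.
\end{assumption}

The bounds on $\xi$ and $\hat X$ are automatic when $k=0$, and $\hat X\equiv\id$ is always allowed.

\begin{theorem}\label{thm:uniform}
Consider a rigid system under Assumption \ref{ass:bounded}.
Let $q$ be admissible and fix $\tau>0$.
The following are equivalent.
\begin{enumerate}
\item[(a)] The system \eqref{eq:system} on $\calM$ is uniformly observable with window $\tau$.
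\item[(b)] Every matrix in the closure of $\{P_t\mid t\ge0\}$ has a determining range.
\item[(c)] The linear pair $(A_t,C_t)$ on $W$ is uniformly observable with window $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $T=T(s,t)$ be the transition matrix of $Z_t$, and abbreviate $\Psi=\Psi(s,t)$ and $\bar d=\bar d(s,t)$.
The transition matrix of $\calA_t$ is $\Phi=(\det\Psi\cdot\Lambda^lT)^{\otimes q}$.
Equation \eqref{eq:graphode} gives
\[
\begin{pmatrix}I\\e(s)\end{pmatrix}=T\begin{pmatrix}I\\e(t)\end{pmatrix}\Psi,
\qquad\text{and so}\qquad
\begin{pmatrix}d_s\\y^\circ(s)\end{pmatrix}=T\begin{pmatrix}\bar d\\e(t)\bar d\end{pmatrix}.
\]
Consequently, for $v\in W$ and for each sensor,
\[
C_s\Phi v=(\det\Psi)^q\bigl(\Lambda^{l+1}T\otimes(\Lambda^lT)^{\otimes(q-1)}\bigr)\,\calC(\bar d,e(t)\bar d)v .
\]
The factor in front of $\calC$ and its inverse are uniformly bounded for $0\le s-t\le\tau$.
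The map $d\mapsto\calC(d,e(t)d)v$ is linear, so
\[
\int_t^{t+\tau}|\calC(\bar d,e(t)\bar d)v|^2\,\td s=|\calC(P_t,e(t)P_t)v|^2 .
\]
Thus (c) holds if and only if there is $\kappa>0$ with
\begin{equation}\label{eq:staticbound}
|\calC(P_t,e(t)P_t)v|\ge\kappa|v|\qquad\text{for all } v\in W \text{ and } t\ge0 .
\end{equation}

(a)$\Rightarrow$(b).
Inequality \eqref{eq:uoP} passes to limits of the $P_t$, and it forces the range to be determining.

(b)$\Rightarrow$(c).
Let $P$ and $e$ range over the compact closures of $\{P_t\}$ and $\{e(t)\}$, and let $v$ range over the unit sphere of $W$.
The continuous function $|\calC(P,eP)v|$ is positive there, because $q$ is admissible.
Its minimum gives \eqref{eq:staticbound}.

(c)$\Rightarrow$(a).
Put $e=e(t)$, let $e'\in\calM$, and take $v=w(e')-w(e)$ in \eqref{eq:staticbound}.
By \eqref{eq:wedge},
\[
|(e-e')P_t|\,|w(e')|\ge\kappa|w(e')-w(e)|\ge\kappa|e-e'| .
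\]
This bounds $|(e-e')P_t|/|e-e'|$ below, uniformly in $t$, for $e'\neq e$ in any bounded subset of $\calM$.
Applying it to pure translations of unit size and rescaling gives $|(0\ \ x)P_t|\ge\kappa'|x|$ for all $x$, with $\kappa'>0$.
Since $P_t$ and the first block of $e-e'$ are bounded, the ratio is also bounded below for large $e'$.
Finally, by transitivity, every difference $\xi-\xi'$ of points of $\calM$ is an orthogonal matrix times some $e-e'$.
This proves \eqref{eq:uoP}.
\end{proof}

\section{The Filter}
\label{sec:filter}

The filter is the Kalman--Bucy filter of the exact model (\ref{eq:lindyn}--\ref{eq:linout}).
Choose gains $M_t$, $N_t$ and $\Sigma_0$ as in \S\ref{sec:prelim}, let $\Sigma$ solve \eqref{eq:riccati} on $W$, and set
\begin{equation}\label{eq:filter}
\dot{\hat\varepsilon}=A_t\hat\varepsilon+\calA_tw(\xi^\circ)+\Sigma C_t^\top N_t^{-1}(r_t-C_t\hat\varepsilon),\qquad \hat\varepsilon(0)\in W .
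\end{equation}
Read a matrix $\bar e$ from $w(\xi^\circ)+\hat\varepsilon$, using the components that hold the entries of $e$ in $w(e)$.
The state estimate is $\bar\xi=\hat O^\top(\bar e-\beta)$.

\begin{theorem}\label{thm:filter}
Consider a rigid system that satisfies Assumption \ref{ass:bounded} and is uniformly observable in the sense of \eqref{eq:uo}.
Let $q$ be admissible, for instance $q=\delta$.
Then there are $c,\lambda,\chi_0>0$ with the following property.
If the filter receives the output $y+\chi$, where $\chi$ is piecewise continuous and $\sup_t|\chi|\le\chi_0$, then $\Sigma$ and $\Sigma^{-1}$ are bounded and, for every $\hat\varepsilon(0)\in W$,
\[
|\bar\xi(t)-\xi(t)|\le c\exp(-\lambda t)\,|\hat\varepsilon(0)-\varepsilon(0)|+c\sup_t|\chi| .
\]
In particular, the noise-free filter converges globally and exponentially.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:uniform}, the noise-free pair $(A_t,C_t)$ is uniformly observable.
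The disturbance adds $\calC(0,\hat O\chi)$ to $C_t$ and leaves $A_t$ unchanged.
For small $\chi_0$, the perturbed pair is therefore uniformly observable with constants independent of $\chi$.
Hence $\sigma_1I\preceq\Sigma\preceq\sigma_2I$, again independently of $\chi$.

From now on, $C_t$ and $r_t$ denote the perturbed quantities.
By \eqref{eq:wedge},
\[
n_t:=r_t-C_t\varepsilon=-\calC(0,\hat O\chi)w(e),
\]
which is bounded by a constant times $|\chi|$.
The difference $\tilde\varepsilon=\varepsilon-\hat\varepsilon$ satisfies
\[
\dot{\tilde\varepsilon}=A_t\tilde\varepsilon-\Sigma C_t^\top N_t^{-1}(C_t\tilde\varepsilon+n_t).
\]
For $\mathcal V=\tilde\varepsilon^\top\Sigma^{-1}\tilde\varepsilon$, this gives
\begin{align*}
\dot{\mathcal V}&=-\tilde\varepsilon^\top\bigl(\Sigma^{-1}M_t\Sigma^{-1}+C_t^\top N_t^{-1}C_t\bigr)\tilde\varepsilon-2\tilde\varepsilon^\top C_t^\top N_t^{-1}n_t\\
&\le-2\lambda\mathcal V+n_t^\top N_t^{-1}n_t,
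\end{align*}
where $2\lambda=\inf_t\lambda_{\min}(M_t)/\sigma_2$.
Integrating, and using $|\bar\xi-\xi|=|\bar e-e|\le|\tilde\varepsilon|$, completes the proof.
\end{proof}

\begin{remark}
The EqF of \cite{eqf} absorbs its correction into $\hat X$.
Here $W$ generally has more dimensions than the group, so the filter retains the mean $\hat\varepsilon$.
Since the model is exact, $\hat X$ need not track the state.
The estimate $\bar\xi$ converges without any optimisation step, but it need not lie on $\calM$.
Replacing it by a nearest point of $\calM$ at most doubles the error.
\end{remark}

\section{Example Revisited: Attitude and Phase Estimation}
\label{sec:revisited}

Consider \eqref{eq:example} with $\calM=\grpK_0$ and $\xi^\circ=I_3$.

\subsection{Optimality of the Cubic Order among Charts}

Normal coordinates achieve \eqref{eq:source} for all references at once.
No chart does better, whatever smooth output matrix is used.

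\begin{proposition}\label{prop:nochart}
There is no smooth chart $\vartheta$ of $\grpK_0$, centred at $I_3$, such that every $d\in\CC^3$ admits a smooth real matrix function $C_d$ with
\begin{equation}\label{eq:quartic}
ed-d=C_d(ed)\,\vartheta(e)+o(|\vartheta(e)|^3).
\end{equation}
\end{proposition}

\begin{proof}
Suppose such a chart exists.
We reduce to the classical curvature obstruction to straightening geodesics, due to Beltrami and Weyl.

The Lie algebra consists of the matrices $a=v^\times+\ii cI_3$ with $v\in\R^3$ and $c\in\R$.
Such a matrix is singular exactly when $f(a):=c(c^2-|v|^2)$ vanishes.
Let $a\ne0$ be singular, so that $v\neq0$, and let $d\neq0$ lie in its kernel.
If $a'=v'^\times+\ii c'I_3$ also annihilates $d$, then $d$ is a common eigenvector of $v^\times$ and $v'^\times$.
Two independent elements generate $\mathfrak{so}(3)$, which acts irreducibly on $\CC^3$.
Hence $v'\in\R v$, and then $a'\in\R a$.
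Thus $e\mapsto ed$ has rank three, and so does $C_d(d)$.

Let $Z_a(e)=ea$ be the left-invariant vector field of $a$.
The function $ed$ is constant along $Z_a$.
The remainder in \eqref{eq:quartic} is smooth, with vanishing derivatives up to order three at $I_3$.
Differentiating once and twice along $Z_a$ gives
\[
C_d\,Z_a\vartheta=O(|\vartheta|^3),\qquad C_d\,Z_a^2\vartheta=O(|\vartheta|^2).
\]
Three rows of $C_d$ are independent near $I_3$, and their common kernel is a line in $\R^4$.
Both $Z_a\vartheta$ and $Z_a^2\vartheta$ lie within $O(|\vartheta|^2)$ of this line.
Define the quadratic map $S_e$ of the Lie algebra by $Z_a^2\vartheta(e)=Z_{S_e(a)}\vartheta(e)$.
We have shown that
\[
a\wedge S_e(a)=O(|\vartheta(e)|^2)\qquad\text{whenever } f(a)=0 .
\]

Let $S$ be the value of $S_e$ at $e=I_3$, or one of its first partial derivatives there.
The cubic $a\wedge S(a)$ vanishes on the hyperplane $c=0$ and on the cone $c^2=|v|^2$.
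It therefore equals $f(a)\Xi$ for a constant bivector $\Xi$.
Then $a\wedge\Xi=0$ for all $a$, so $\Xi=0$.
Hence $S(a)$ is a linear form in $a$ times $a$.

The integral curves of $Z_a$ are geodesics of a bi-invariant metric.
The Christoffel symbols of that metric in the chart therefore satisfy $\Gamma(Z_a\vartheta,Z_a\vartheta)=-Z_a^2\vartheta$.
It follows that
\[
\Gamma(u,u')=\alpha(u)u'+\alpha(u')u+O(|\vartheta|^2)
\]
for a smooth one-form $\alpha$.
Substitution in the formula for the curvature at $I_3$ gives
\[
\mathrm{Riem}(b,a)a\equiv\bigl(\alpha(a)^2-(\partial_a\alpha)(a)\bigr)b\pmod{\R a},
\]
with a factor that does not depend on $b$.
On the other hand, $\mathrm{Riem}(b,a)a=-\frac14[[b,a],a]$.
For $a=\mathbf e_1^\times$, this equals $b/4$ when $b=\mathbf e_2^\times$ and zero when $b=\ii I_3$.
This is a contradiction.
\end{proof}

\subsection{An Exact Observable Model}

\begin{proposition}\label{prop:example}
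A real subspace $\calD\subset\CC^3$ is determining for $\grpK_0$ if and only if the real and imaginary parts of its elements span $\R^3$.
Moreover, $q=1$ is admissible.
\end{proposition}

\begin{proof}
If these parts are all orthogonal to a real unit vector $u$, then $I_3-2uu^\top\in\grpK_0$ fixes $\calD$ pointwise, so $\calD$ is not determining.
Suppose now that they span $\R^3$.
We show that $v\in W$ vanishes if $\calC(d,\xi d)v=0$ for all $d\in\calD$.
This proves admissibility, and the choice $v=w(\xi')-w(\xi)$ shows that $\calD$ is determining.
Applying a group element, we may assume $\xi=I_3$.

After complexification, the real $6\times6$ matrix of $\zeta\in\grpK_0$ becomes $\diag(\zeta,\bar\zeta)$.
Thus $w(\zeta)$ is identified with the Hermitian matrix $\gamma_\CC(\zeta)\gamma_\CC(\zeta)^*$, where $\gamma_\CC(\zeta)\in\Lambda^3\CC^6$ is the Pl\"ucker vector of the complex graph.
The hypothesis says that $(d,d)\wedge\omega=0$ for every column $\omega$ of $v$ and every $d$ in the complex span of $\calD$.
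That span contains a complex plane whose unit normal $u$ is not a multiple of a real vector.
The columns of $v$ therefore lie in the four-dimensional space spanned by the vectors
\[
\gamma_\CC(I_3+zu^*)=F\begin{pmatrix}1\\z\end{pmatrix},\qquad z\in\CC^3,
\]
where $F$ is a fixed injective matrix.
Since $v$ is Hermitian and $\gamma_0$ is constant,
\[
v=F\begin{pmatrix}0&p^*\\p&S\end{pmatrix}F^*
\]
for some $p\in\CC^3$ and some Hermitian $S$.

An identity on $\grpK_0$ that is linear in $w(\zeta)$ gives a linear equation for $v$.
It is obtained by substituting $\zeta=I_3+zu^*$ and replacing $1,z,\bar z,zz^*$ by $0,p,\bar p,S$.
Put $\Pi=uu^*$.
The identity $\zeta^*\zeta=I_3$ gives $pu^*+up^*+\tr(S)\Pi=0$, so $p=cu$ for some $c\in\CC$.
The identity $\zeta\zeta^*=I_3$ then gives $S=-(c+\bar c)\Pi$.
Finally, $\zeta$ and $\bar\zeta$ are proportional on $\grpK_0$, so $\zeta\wedge\bar\zeta=0$ in $\Lambda^2(\CC^{3\times3})$.
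This gives
\[
c\,\Pi\wedge I_3+\bar c\,I_3\wedge\bar\Pi-(c+\bar c)\,\Pi\wedge\bar\Pi=0 .
\]
The matrices $I_3,\Pi,\bar\Pi$ are linearly independent, because $u$ and $\bar u$ are.
Hence $c=0$ and $v=0$.
\end{proof}

By Theorem \ref{thm:uniform}(b) and Theorem \ref{thm:filter}, the noise-free filter with $q=1$ converges globally and exponentially whenever Assumption \ref{ass:bounded} holds and, for some $\tau,\mu>0$,
\[
\int_t^{t+\tau}\mathrm{Re}(d_sd_s^*)\,\td s\succeq\mu I_3\qquad\text{for all } t\ge0.
\]
Uniform observability of the linear system on $\CC^{3\times3}$ requires the same inequality without the real part.
Periodic alternation between the two references of \S\ref{sec:example} satisfies the first condition and violates the second.

\section{Conclusion}
\label{sec:conclusion}

This paper has examined when the cubic output error of the EqF can be removed.
The results are as follows.
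\begin{itemize}
\item For one equivariant output and any Lie group, a change of chart removes the error locally. For a chart that must serve all references, the cubic order is in general optimal.
\item For rigid systems, finitely many global coordinates make both the dynamics and the output exactly linear, and one choice of coordinates preserves observability for all references.
\item For rigid systems with bounded signals and states that satisfy \eqref{eq:uo}, a Kalman--Bucy filter in these coordinates converges globally and exponentially, and tolerates small measurement disturbances.
\end{itemize}
The global results do not cover input biases or general state-dependent lifts, and they make no claim of stochastic optimality.
The dimension of $W$ for $q=\delta$ can be too large for practical use.
The least dimension of an exact model that preserves observability remains to be determined.

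\appendix

\section{Choice of the Degree}
\label{app:degree}

The bound in Theorem \ref{thm:static} is far from necessary for some groups, but it cannot be improved by more than a constant factor in general.

\begin{lemma}
If $\grpK=\SO(n)$ and $R^\circ=I_n$, then $q=1$ is admissible for every $k$.
On the other hand, there are state spaces with $m=1$, $n=6$ and arbitrarily large $\delta$ for which every admissible $q$ satisfies $q\ge(\delta-14)/24$.
\end{lemma}

\begin{proof}
In the first case, \eqref{eq:stab} forces $\dim\calD_0\ge n-1$, so a determining subspace has dimension at least $l-1$.
Let $v\in W$ satisfy $\calC(d,\xi d)v=0$ for all $d\in\calD$.
The $l$-vector $\gamma(\xi)+v$ is divisible by $l-1$ independent vectors, so it is decomposable.
Its component $\gamma_0$ is one, so it equals $\gamma(\xi')$ for a matrix $\xi'=(R'\ \ x')$ that agrees with $\xi$ on $\calD$.
The relations $\det R=1$ and $\mathrm{cof}\,R=R$ hold on $\calM$ and are affine in $\gamma$.
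They therefore hold for $R'$, and they imply $R'\in\SO(n)$.
Thus $\xi'=\xi$ and $v=0$.

For the second claim, let $p\ge3$ be odd.
Let $\calM=\grpK\subset\SO(6)$ be the circle that rotates three orthogonal planes by the angles $\theta$, $p\theta$ and $(p+2)\theta$.
The sum $\calD$ of the last two planes is determining, since $p$ and $p+2$ are coprime.
Put $z=\exp(\ii\theta)$ and diagonalise over $\CC$.
The components of $w$ then span the monomials
\[
z^\kappa,\qquad \kappa=a+bp+c(p+2),\qquad a,b,c\in\{-q,\dots,q\}.
\]
Taking $q=1$ shows that $Y$ is a monomial curve of degree $\delta=4p+6$.

At $\xi=I_6$, the components of $\calC(d,d)w$ for $d\in\calD$ are combinations of differences $z^\kappa-z^{\kappa'}$ of these monomials with $|\kappa-\kappa'|\in\{p,p+2\}$.
Suppose $p>6q+2$.
Each exponent $\kappa$ is then congruent modulo $p$ to a unique $\kappa_0\in[-3q,3q]$.
In each of the differences above, $\kappa_0-\kappa_0'\in\{0,\pm2\}$.
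Consider the functional that sends $z^\kappa$ to one for odd $\kappa_0$ and to zero for even $\kappa_0$.
It is real, it is nonzero on $z$, and it annihilates the constants and all these differences.
It therefore defines a nonzero $v\in W$ with $\calC(d,d)v=0$ for all $d\in\calD$.
Hence an admissible $q$ satisfies $q\ge(p-2)/6=(\delta-14)/24$.
\end{proof}

\section{An Obstruction on a Noncompact Group}
\label{app:sl3}

Let $\calM=\grpG=\SL(3,\R)$, with $\phi(X,\xi)=X^{-1}\xi$.
A reference is a pair $d=(p,J)$ of a vector and a symmetric matrix, and the equivariant output is $\xi\cdot d=(\xi p,\xi J\xi^\top)$.
Let $w:\calM\to\R^r$ be any nonconstant map with $w(X\xi)=\pi(X)w(\xi)$ for a smooth representation $\pi$.
As before, let $W$ be the span of the differences of values of $w$.
The following result shows that no such $w$ preserves observability for all references, whichever exact linear equations are drawn from each measurement.

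\begin{proposition}
There are references $d_1,d_2$, a state $\xi$ and a nonzero $v\in W$ with the following properties.
The map $\zeta\mapsto(\zeta\cdot d_1,\zeta\cdot d_2)$ is injective on $\calM$.
For each $i\in\{1,2\}$, every linear functional that is constant on $\{w(\zeta)\mid\zeta\cdot d_i=\xi\cdot d_i\}$ vanishes at $v$.
\end{proposition}

\begin{proof}
We may assume that $w(\calM)$ spans $\R^r$.
Write $E_{ij}$ for the matrix units, and put
\[
a=E_{12}+E_{23},\qquad d=(\mathbf e_1,\ E_{13}+E_{31}-E_{22}),\qquad u=I_3+E_{12}.
\]
The stabiliser of $d$ is the stabiliser of a null vector in $\SO(2,1)$, which is $\exp(\R a)$.
The stabiliser of $u\cdot d$ is $\exp(\R b)$, where $b=uau^{-1}=a+E_{13}$.
These two groups meet only in the identity.

The matrices $H=\diag(2,0,-2)$, $a$ and $2a^\top$ form an $\mathfrak{sl}_2$-triple.
Let $s$ be the largest eigenvalue of $\tD\pi[H]$.
Since $\pi$ is nontrivial and $\mathfrak{sl}(3)$ is simple, $s$ is a positive integer.
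All eigenvalues of $\tD\pi[H]$ lie in $[-s,s]$, and $\tD\pi[a]^s\ne0$.
The operator $\tD\pi[a]$ raises these eigenvalues by two, and $\tD\pi[E_{13}]$ raises them by four.
A product of $s$ such factors therefore vanishes if it contains $\tD\pi[E_{13}]$.
Hence $\tD\pi[b]^s=\tD\pi[a]^s$.

Choose $\xi$ with $v:=\tD\pi[a]^sw(\xi)\ne0$, and set $d_1=\xi^{-1}\cdot d$ and $d_2=\xi^{-1}u\cdot d$.
These references have trivial joint stabiliser, which gives injectivity.
Their level sets through $\xi$ are the curves $\exp(ta)\xi$ and $\exp(tb)\xi$.
Along either curve, the derivative of $w$ of order $s$ at $t=0$ is $v$.
Thus $v\in W$, and $v$ is annihilated by every linear functional that is constant on the image of either curve.
\end{proof}

\end{document}
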